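# Tandem-Aggregate: The Exact $N\log N$ Barrier in Secure Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turbo-Aggregate securely adds the models of $N$ users over $O(N\log N)$ private links, by passing secret shares through a chain of groups that speak in turn. We ask how many links such a single pass needs, and whether groups are the right way to arrange them. Let $p$ be the dropout rate and $\tau$ the collusion rate, with $p+\tau<1$. Let $C$ be the Chernoff information between Bernoulli$(\tau)$ and Bernoulli$(1-p)$, and let $A=-\ln(p+\tau-p\tau)$. For information-theoretic protocols with failure probability $\delta$ and maximum degree $N^{o(1)}$, we show that the minimum number of links is asymptotically $N\ln(N/\delta)/C$ for chains and trees of groups, $N\ln(N/\delta)/(A+C)$ for general one-pass protocols, and $N\ln(N/\delta)/(2A)$ with unlimited interaction. Hence speaking once costs less than a factor of two, whereas grouping costs a factor that is unbounded as $p+\tau\to1$. The one-pass optimum is attained by a new protocol, Tandem-Aggregate, in which almost every link protects both of its endpoints.

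## I. Introduction

Secure aggregation lets a server learn the sum of the users' local models and nothing more, even if some users drop out and others collude with the server [2]. The first protocols used a private link between every two users. So, Güler and Avestimehr [1] reduced the number of links to $O(N\log N)$ with Turbo-Aggregate, which places users at random in groups of logarithmic size. Apart from a short final stage, each user listens to the previous group, speaks to the next group, and leaves.

The group size in [1] is $\ln N$ divided by a Kullback–Leibler distance, and this distance can be small. With $45\%$ dropouts and $45\%$ colluders, a group has about $199\ln N$ members. A converse in [1] shows that Turbo-Aggregate fails when its groups are too small, but it says nothing about other protocols.

The large constant looks unavoidable. A user who leaves must entrust its model to later users, whose survivors can recover it and whose colluders cannot. When $\tau$ is close to $1-p$, these two random sets are hard to tell apart. We show that this reasoning is correct for groups and wrong in general. Our contributions are as follows.

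1. We give a criterion, depending only on in-degrees and out-degrees, for a sparse graph to support one-pass secure aggregation. It is necessary for every protocol, and sufficient after a small backbone is added.
2. We determine the minimum number of links, with its leading constant, for group protocols, one-pass protocols and interactive protocols. In the example above, the three constants are $199$, $2.74$ and $1.39$.
3. We approach the one-pass optimum with $O(\log N)$ stages and $O(d+\log^3N)$ symbols of communication per user, where $d$ is the model size.
4. We show that one-pass aggregation is impossible when $p+\tau\ge1$, although its optimal constant stays bounded as this boundary is approached.

Tandem-Aggregate rests on an asymmetry. A user does not know which later users will survive, but it does know which earlier users did. It can therefore mask its model with pads from all of its surviving predecessors, and one honest predecessor is essentially enough to protect it. A link can carry a share that protects its sender together with a pad that protects its receiver. The first use contributes $C$ to the error exponent and the second contributes $A$. The remaining difficulty is to remove the pads after their owners have left, without spending the links just saved. We do this with a constant number of extra links per ordinary user.

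## II. Related Work

Sparse secure aggregation was developed in [1], by Bell et al. [3], by Choi et al. [4], and in SHARD [5]. The protocols of [1], [3], [5] use $O(\log N)$ neighbors per user. The graph conditions in [4] are necessary and sufficient for the particular masking protocol studied there. SwiftAgg+ [6] trades links against communication load under worst-case dropouts and collusion, and uses quadratically many links when these affect a constant fraction of the users. We are not aware of an earlier converse that fixes the leading constant of $N\log N$ over all protocols.

Information-theoretic converses have mostly concerned communication rates and randomness under worst-case collusion [9]–[11], or message counts without dropouts [12]. Our Lemma 1 adapts a standard cut argument from this literature; see [12] and [11, Lemma 1]. Parties who speak once are studied in [13], [14]. The observation that late colluders can simulate the rest of a one-pass execution is due to Halevi, Lindell and Pinkas [13].

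The closest constructions are Flamingo [7] and secure stateful aggregation [8]. Both combine sparse additive masks or shares with committees that handle recovery, and we borrow this division of labor. Both rely on computational assumptions, and the committee in [7] serves all users. We also use random committees [17], packed secret sharing [15], Vandermonde randomness extraction [16] and share redistribution [18]. The new elements are a sharing threshold that depends on the number of pads received, a recovery mechanism of negligible link cost, and the matching converse.

## III. System Model

### A. One-Pass Aggregation

There are $N$ users and a server. User $i$ holds $x_i\in\mathbb F_q^d$. There may also be *helpers*, which have no input and play the role of the final stage in [1]. Users and helpers are called *nodes*. Our constructions use $O(\log N)$ helpers and assume $q\ge\ln^2N$. Our converses need neither restriction.

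The nodes speak in a public order. A fixed public graph $G$ lists the private *links*, each directed from an earlier node to a later one. Node $i$ has in-neighbors $I_i$ and out-neighbors $O_i$, with $a_i=|I_i|$ and $c_i=|O_i|$. Its degree is $a_i+c_i$.

In its turn, a node reads its incoming messages and one message from the server. It then sends one message to each out-neighbor and one to the server. A dropped node sends nothing, and its absence becomes known only at its turn. Connections to the server are not counted as links. All parties have independent private randomness, and message lengths and computation are unrestricted.

Fix $p,\tau\in(0,1)$. Each node belongs to the set $S$ of survivors with probability $1-p$ and to the set $T$ of colluders with probability $\tau$, all independently. Nodes outside $T$ are *honest*. The *coalition* consists of the server and $T$, and it follows the protocol. It sees $S$, $T$, its members' inputs and randomness, and every message addressed to a member, including a member who drops.

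### B. Key Parameters

A pattern $(S,T)$ is *good* if both of the following hold.

1. *Robustness:* for all inputs, the server outputs the sum of the surviving users' inputs with certainty.
2. *Privacy:* the distribution of the coalition's view depends on the inputs only through that sum and the inputs of $T$.

The *failure probability* $P_{\rm fail}$ is the probability that the pattern is not good. The cost of a protocol is its number of links.

We compare one-pass protocols with two other classes.

- A *group protocol* is a one-pass protocol whose nodes are partitioned into groups, of any sizes, that form a rooted tree. Its links go from every member of a group to every member of the parent group. This covers the chain and tree topologies of [1].
- An *interactive protocol* may give each node many turns. Its links are two-way and are counted once. A node outside $S$ stops before one of its turns, and a good pattern must satisfy both conditions for every choice of stopping points.

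Two exponents govern the results:

$$A=-\ln(p+\tau-p\tau),\qquad C=-\ln\min_{0\le\lambda\le1}\big[(1-p)^{1-\lambda}\tau^\lambda+p^{1-\lambda}(1-\tau)^\lambda\big].$$

Here $e^{-A}$ is the probability that a node is not an honest survivor. If $p+\tau<1$, the bracket is at least $\tau+p$, so $0<C<A$.

### C. State of the Art

Turbo-Aggregate uses about $N\ln N/\min\{\mathrm{KL}(\tfrac12\|p),\mathrm{KL}(\tfrac12\|\tau)\}$ links for $p,\tau<\frac12$. The denominator is at most $C$, with equality when $p=\tau$.

The interactive protocol of [3] requires each user's secrets to be both recoverable from and hidden within that user's own neighborhood. This calls for degree about $\ln N/C$, or $N\ln N/(2C)$ two-way links. Both constants diverge as $p+\tau\to1$.

## IV. The Tandem-Aggregate Protocol

Assume $p+\tau<1$. The protocol takes any acyclic graph $G$ of logarithmic degree, whose vertices we call *ordinary users*, and adds a *backbone*. Its parameters $k,n,t_0=\Theta(\log N)$, $L=\Theta(N/\log N)$ and $b=O(1)$ are fixed in Appendix A.

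For $t\ge k$, a $(t,k)$-*sharing* [15] of vectors $s_1,\dots,s_k$ is a uniformly random vector-valued polynomial of degree less than $t$ that takes these values at $k$ fixed points. The shares are its values at other fixed, distinct points. Any $t$ shares determine the secrets linearly. Any $t-k$ shares are uniform and independent of the secrets.

We pad $d$ to a multiple of $k^2$ and view a model as a column of $k$ *blocks* in $\mathbb F_q^{d/k}$.

### A. Masking with Pads and Sharing with a Moving Threshold

For a subset $U$ of a set of size $c$, let

$$P_0(U)=(1-p)^{|U|}p^{c-|U|},\qquad P_1(U)=\tau^{|U|}(1-\tau)^{c-|U|}.$$

These are the laws of the surviving subset and the colluding subset. The ratio $P_0/P_1$ increases with $|U|$ and is at least $1$ when $|U|=c$. Let $t(m,c)\in\{0,\dots,c\}$ be the least size of $U$ for which $P_0(U)\ge\tau^mP_1(U)$.

A surviving ordinary user $i$ has received one block $r_{ui}$, called a *pad*, from each $u\in R_i=I_i\cap S$. It computes

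$$y_i=x_i+\sum_{u\in R_i}v_{ui}\,r_{ui},\qquad t_i=t(|R_i|,c_i).\tag{1}$$

The $v_{ui}\in\mathbb F_q^k$, $u\in I_i$, are distinct Vandermonde columns, so any $k$ of them are linearly independent.

- If $t_i\ge k$, the user makes a $(t_i,k)$-sharing of $y_i$ and sends a share $s_{ij}$ to each $j\in O_i$.
- If $t_i<k$, the user is *open*. It sends $y_i$ to the server and sets $s_{ij}=0$.

In both cases it also sends a fresh uniform pad $r_{ij}$ to each $j\in O_i$. Thus the more pads a user receives, the less it demands of its successors.

The *record* of user $i$ is the column of blocks

$$z_i=\big((s_{ui})_{u\in I_i},\ (r_{ij})_{j\in O_i}\big),$$

with missing shares set to zero. Suppose that each surviving $i$ has at least $t_i$ surviving out-neighbors. Then every $y_i$ that is not open can be interpolated from the survivors' records. These records also contain every pad used in (1). Hence there are matrices $\Phi_i\in\mathbb F_q^{k\times(a_i+c_i)}$, depending only on $S$, such that

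$$\sum_i x_i=\sum_{i\text{ open}}y_i+\sum_i\Phi_iz_i,\tag{2}$$

where the sums run over surviving ordinary users. It remains to evaluate the last sum while hiding most records.

### B. The Backbone

The backbone has groups $B_0,\dots,B_{2L-1}$ of $n$ nodes each. Group $B_0$ consists of helpers, and the others consist of users. For $g\ge1$, the parent of $B_g$ is $B_{\lfloor g/2\rfloor}$. The leaves $B_L,\dots,B_{2L-1}$ speak first, then the ordinary users, and then $B_{L-1},\dots,B_0$.

To *deposit* a list of blocks with a group, a node cuts each block into $k$ pieces and sends that group an independent $(t_0,k)$-sharing of each block.

Each user $j\in B_g$ draws a uniform $\rho_j\in\mathbb F_q^d$. It deposits $x_j+\rho_j$ with its parent group and $-\rho_j$ with its grandparent group. For $g=1$ we set $\rho_j=0$ and omit the second deposit.

The members of the leaves are divided into *teams* of size $b$. Each ordinary user is assigned a team, in such a way that users with a common neighbor in $G$ have different teams. Each member $j$ of user $i$'s team draws a uniform key $\kappa_{ji}$ of the same length as $z_i$. It sends the key to $i$ and deposits it with its own parent group. In its turn, user $i$ uploads $z_i+\kappa_i$ to the server, where $\kappa_i$ is the sum of the keys it received.

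Since $b$ is constant, a small constant fraction of the records will be exposed. The thresholds in (1) absorb this leakage.

### C. Final Aggregation

After the ordinary users have spoken, the server knows the matrices $\Phi_i$. It sends $\Phi_i$ to the groups that hold keys of user $i$.

For $0\le h<L$, define $Y_h$ as the sum of all values $x_j+\rho_j$ and $-\rho_j$ deposited with $B_h$, minus the sum of $\Phi_i\kappa_{ji}$ over the keys deposited with $B_h$ for surviving users $i$. By linearity, each member of $B_h$ can compute its shares of the blocks of $Y_h$. It sends them to the server, which interpolates each $Y_h$ and outputs

$$\sum_{i\text{ open}}y_i+\sum_i\Phi_i(z_i+\kappa_i)+\sum_{h<L}Y_h.\tag{3}$$

The keys and the $\rho_j$ cancel. By (2), the output is the sum of all surviving inputs.

## V. Theoretical Guarantees

For $m\sim\mathrm{Bin}(a,1-p)$, define

$$\omega(a,c)=\mathbb E_m\sum_{U\subseteq[c]}\min\{P_0(U),\tau^mP_1(U)\},\qquad W(G)=\sum_{\text{users }i}\omega(a_i,c_i).$$

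Informally, $\omega$ is the chance that a user's colluding neighbors can pass for its surviving neighbors.

**Theorem 1.** *Fix $p+\tau<1$, $K\ge1$ and $0<\eta<1$, and let $N$ be large. Let $G$ be an acyclic graph on at most $N$ users with maximum degree at most $K\ln N$. With a backbone of at most $\eta N$ further users and $O(\log N)$ helpers, Tandem-Aggregate achieves all of the following:*

1. *$P_{\rm fail}\le N^\eta W(G)+N^{-K}$;*
2. *at most $\eta N\ln N$ links outside $G$, and maximum degree $O(\log N)$;*
3. *$O(d+\log^3N)$ symbols sent and received per node, in $\mathrm{depth}(G)+O(\log N)$ parallel stages.*

*Proof.* See Appendix A. ∎

**Theorem 2 (Converse).** *Consider any one-pass protocol on a graph of maximum degree $\Delta$, and let*

$$\Lambda=(1-p)(1-\tau)\sum_{\text{users }i}\frac{\omega(a_i,c_i)}{1+(a_i+c_i)\Delta}.$$

1. *Suppose that, on independent uniform inputs, the server is correct with probability at least $1-\delta$. Then the coalition can name an honest surviving user and output its entire input with probability at least $1-\delta-2/\sqrt\Lambda$.*
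2. *$P_{\rm fail}\ge\frac14\min\{\Lambda,\frac12\}-Ne^{-A(N-1)}$.*

*Proof.* See Appendix B. ∎

**Remark 1.** For logarithmic degrees, $\Lambda=W(G)N^{-o(1)}$. So if $W(G)\ge N^\epsilon$, every reliable protocol on $G$ reveals a whole model with probability close to one, which also rules out statistical privacy. If $W(G)\le N^{-\epsilon}$, Tandem-Aggregate succeeds. The backbone does not move this threshold, because $b$ extra in-links reduce $\omega$ by at most the constant factor $e^{bA}$.

**Theorem 3.** *Fix $p+\tau<1$. Let $\delta\to0$ with $\delta\ge N^{-O(1)}$, and let $\ln^2N\le\Delta\le N^{o(1)}$. Among protocols for $N$ users with $P_{\rm fail}\le\delta$ and maximum degree at most $\Delta$, the minimum number of links is*

$$(1+o(1))\,N\ln\frac N\delta\times\begin{cases}1/C&\text{for group protocols,}\\ 1/(A+C)&\text{for one-pass protocols,}\\ 1/(2A)&\text{for interactive protocols.}\end{cases}$$

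*Two turns per user suffice in the last case. For each fixed $\epsilon>0$, the one-pass value is attained within a factor $1+\epsilon$ with degree $O(\log N)$, $O(\log N)$ stages and $O(d+\log^3N)$ symbols per node.*

*Proof.* See Appendix C. ∎

**Remark 2.** The optimal one-pass graph is a union of unbalanced complete bipartite cells. In each cell, about $\ln(N/\delta)/A$ senders speak to about $\ln(N/\delta)/C$ receivers. The senders are protected only by shares, and the receivers only by pads.

**Remark 3.** Some degree bound is needed, since a single committee that hears from everyone uses $O(N\log(1/\delta))$ links. For arbitrary $\Delta$, the proofs of the one-pass and interactive lower bounds apply with $\ln(N/(\Delta\delta))$ in place of $\ln(N/\delta)$.

**Remark 4.** Theorem 3 also holds when, as in [1], up to a $\tau$ fraction of the nodes collude and are placed at random. The bad events in our constructions are increasing in $T$, so the failure bounds at most double. Conversely, a protocol for that model tolerates independent collusion at any smaller rate with additional failure probability $e^{-\Omega(N)}$, and $A$ and $C$ are continuous in $\tau$.

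The last theorem shows that the trade-off between dropouts and collusion described in [1, Remark 1] cannot be improved in one pass.

**Theorem 4.** *If $p+\tau\ge1$, every one-pass protocol, on any graph, has $P_{\rm fail}\ge\frac12-e^{-A\lfloor N/2\rfloor}$.*

*Proof.* See Appendix D. ∎

## VI. Numerical Comparison

Table I lists the coefficient of $N\ln(N/\delta)$ for $p=\tau$. In this case $C=-\frac12\ln(4p(1-p))$, and the group size of [1] is optimal among group protocols.

**Table I. Leading constants for the number of links.**

| $p=\tau$ | Groups [1], $1/C$ | Neighborhood sharing [3], $1/(2C)$ | One pass, $1/(A+C)$ | Interactive, $1/(2A)$ |
|---|---|---|---|---|
| 0.10 | 1.96 | 0.98 | 0.46 | 0.30 |
| 0.30 | 11.47 | 5.74 | 1.31 | 0.74 |
| 0.45 | 199.0 | 99.5 | 2.74 | 1.39 |
| $\uparrow 0.5$ | $\infty$ | $\infty$ | 3.48 | 1.74 |

These are asymptotic values, not measurements. The backbone carries large lower-order terms, and we do not claim a speedup at present network sizes.

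## VII. Conclusion

We determined the asymptotic number of links needed for information-theoretic secure aggregation under random dropouts and collusion. An endpoint of a link gains the exponent $A$ if it hears from the other endpoint before committing its model, and only $C$ if it must speak first. A tree of groups forfeits the larger gain, because each group is a cut through which a partial sum must pass.

Our results assume a fixed public graph and an honest-but-curious coalition. We leave open the constants for graphs chosen during the execution and for Byzantine users, as well as the design of a backbone that is economical at moderate $N$.

## Appendix

### A. Proof of Theorem 1

**(Parameters)** Let $\sigma=1-p-\tau$ and $\gamma=\eta\sigma^2/(80(K+1))$. Set

$$D=\lceil K\ln N\rceil,\quad n=\Big\lceil\frac{8(K+1)\ln N}{\sigma^2}\Big\rceil,\quad t_0=\Big\lceil\frac{n(1-p+\tau)}2\Big\rceil,\quad L=\Big\lfloor\frac{\gamma N}n\Big\rfloor.$$

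Let $k=\lceil\theta\ln N\rceil$ and $\tau'=\tau+(1-\tau)e^{-Ab}$. Choose the constant $b$ large and the constant $0<\theta<K/2$ small, so that

$$K\ln(\tau'/\tau)+2\theta\ln\frac{eK}{2\theta\tau}<\eta.$$

Then, for large $N$,

$$\Gamma:=(\tau'/\tau)^D\Big(\frac{eD}{2k\tau}\Big)^{2k}\le N^\eta.\tag{4}$$

There are at least $\gamma N/(2b)$ teams. Assign them greedily, with at most $M=\lceil4b/\gamma\rceil$ users per team. At each step, at most $\gamma N/(4b)$ teams are full and at most $D^2$ are excluded by common neighbors, so a team is available.

**(Overhead)** The backbone has $(2L-1)n\le2\gamma N$ users. It adds at most $4\gamma nN+bN\le\eta N\ln N$ links. Ordinary users have degree at most $D+b$, and backbone nodes have degree at most $8n+M$.

A record or key has at most $Dd/k=O(d)$ symbols. A backbone user deposits at most $MD+2k$ blocks, so it sends $O(d/k)$ symbols to each of $O(n)$ recipients. A backbone node receives $O(n)$ such messages and at most $2nM$ matrices of at most $kD$ entries. Including the padding of $d$, each node handles $O(d+\log^3N)$ symbols. The leaves can speak simultaneously, as can the other groups on any one level of the tree. This proves parts 2 and 3.

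**(A sufficient event)** Call an ordinary user *exposed* if it colludes or its team has no honest survivor. The neighbors of any given user have distinct teams. They are therefore exposed independently, with probability $\tau'$, and independently of which ordinary users survive. Consider the following conditions.

- (E1) Each backbone group has at least $t_0$ survivors and at most $t_0-k$ colluders.
- (E2) Each surviving ordinary user $i$ has at least $t_i$ survivors in $O_i$.
- (E3) For each surviving ordinary user $i$, either $R_i$ has at least $k$ unexposed members, or $O_i$ has at most $t_i-k$ exposed members.

Since $k\le n\sigma/4$, Hoeffding's inequality shows that (E1) fails with probability at most $4Le^{-n\sigma^2/8}\le N^{-K}$.

Fix $i$, condition on $R_i$, and let $m=|R_i|$. Condition (E2) fails at $i$ with probability at most $P_0(|U|<t_i)$.

Suppose (E3) fails at $i$, and let $X\subseteq R_i\cup O_i$ be the exposed set. Adding at most $2k$ elements to $X$ gives a set $X'$ that contains $R_i$ and at least $t_i$ members of $O_i$. Write $Q_s$ for the law of a subset of $R_i\cup O_i$ that includes each element independently with probability $s$. Then

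$$Q_{\tau'}(X)\le(\tau'/\tau)^DQ_\tau(X)\le(\tau'/\tau)^D\tau^{-2k}Q_\tau(X').$$

Each $X'$ arises from at most $\sum_{j\le2k}\binom Dj\le(eD/2k)^{2k}$ sets $X$. So (E3) fails at $i$ with probability at most $\Gamma\tau^mP_1(|U|\ge t_i)$. By the definition of $t_i$,

$$P_0(|U|<t_i)+\tau^mP_1(|U|\ge t_i)=\sum_U\min\{P_0(U),\tau^mP_1(U)\}.\tag{5}$$

Average over $m$, sum over $i$, and use $1\le\Gamma\le N^\eta$. This shows that (E1)–(E3) hold except with probability $N^\eta W(G)+N^{-K}$. It remains to prove that they make the pattern good.

**(Robustness)** Condition (E2) gives (2), and (E1) lets the server interpolate every $Y_h$. So (3) is correct.

**(Privacy)** Fix the inputs and a pattern satisfying (E1)–(E3). By (E1), each backbone group contains an honest survivor. We repeatedly remove parts of the view that can be sampled from the remaining parts, the colluders' inputs and the aggregate.

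*Step 1: deposits.* The coalition holds at most $t_0-k$ shares of each polynomial deposited by an honest node. These shares are uniform, and independent of all deposited values and all variables of the ordinary users.

Give the coalition the entire $k$ polynomials that encode $Y_h$. Choose an honest survivor $j$ in a child of $B_h$. Each of its $k$ polynomials for $x_j+\rho_j$ appears, with coefficient one, in exactly one opened polynomial. Condition on all deposited values, the coalition's shares and all other deposited polynomials. The polynomials of $j$ are then independent and uniform subject to their values at the secret points and the coalition's points. The same is therefore true of the opened polynomials. They can be sampled from $Y_h$ and the coalition's shares. So the honest deposits and the openings may be replaced by $(Y_h)_{h<L}$.

*Step 2: group totals.* For $1\le h<L$, choose an honest survivor in $B_{2h}$. Its uniform mask is added to $Y_h$, subtracted from $Y_{\lfloor h/2\rfloor}$, and appears nowhere else in the remaining view. These pairs of indices form a spanning tree on $\{0,\dots,L-1\}$. Hence, given the rest of the view, $(Y_h)$ is uniform subject to its sum. By (3), that sum is determined by the aggregate, the open values and the uploads. Remove $(Y_h)$.

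*Step 3: records.* The upload of an unexposed user contains a key from an honest surviving team member. This key now appears nowhere else, so the upload is uniform and independent of the rest. Remove it. For each exposed user, give the coalition its record and all its keys. The keys in the view are uniform and independent of the inputs, pads and shares, so they can be removed too.

*Step 4: pads and shares.* Call $r_{ui}$ *known* if $u$ is exposed or $i\in T$. What remains is a function of:

- the colluders' inputs and randomness;
- the known pads;
- one *contribution* from each honest surviving ordinary user $i$, namely $y_i$ if $i$ is open, and otherwise the shares it sends to exposed users.

Condition on the first two items, whose law does not depend on the honest inputs. The contribution of $i$ depends only on $x_i$, the pads entering $i$, and its own sharing randomness. So the contributions are conditionally independent.

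If $R_i$ has $k$ unexposed members, their pads to $i$ are not known, and they make $y_i$ uniform by (1). Otherwise, (E3) implies that $t_i\ge k$ and that the contribution consists of at most $t_i-k$ shares. In both cases its law does not depend on $x_i$. This proves privacy. ∎

### B. Proof of Theorem 2

Let the inputs be independent and uniform. Let $e(S)$ be the server's error probability when the survivor set is $S$.

**Lemma 1 (Impersonation).** *Let $H$ be a set of nodes. Suppose that $S'$ agrees with $S$ up to and including the last node of $H$, and that every neighbor of $H$ in $S'\setminus H$ belongs to $T$. Then, under the pattern $(S,T)$, the coalition can compute the sum of the inputs in $H\cap S$ with error probability at most $e(S')$.*

*Proof.* Consider the execution with survivors $S'$. View it as a two-party protocol between $H\cap S'$ and the other active parties, including the server. Let $\Pi$ be its transcript.

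The event that $\Pi$ takes a given value is the intersection of one condition on each side's inputs and randomness. The two sides are therefore independent given $\Pi$. The second side estimates the desired sum by subtracting its own inputs from the server's output, with error probability $e(S')$. Anyone who knows $\Pi$ can resample the second side from its conditional law and obtain the same error probability.

With the same inputs and randomness, the executions with $S$ and $S'$ coincide through the turn of the last node of $H$. So every message of $\Pi$ is also sent in the actual execution. Each has the server or a member of $T$ as an endpoint, so the coalition knows $\Pi$. ∎

For $S'=S$, the same proof applies to interactive protocols in which the dropped nodes never speak.

We will use the following consequence. *If Lemma 1 applies with $e(S')=0$, and both $H$ and its complement contain an honest surviving user, then the pattern is not good.* Indeed, moving a nonzero vector from one of these users' inputs to the other's preserves the aggregate, but changes a value that the coalition computes with certainty.

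A protocol could choose to fail on exactly the sets $S'$ that the coalition can impersonate. The next lemma, a second-moment change of measure, shows that this does not help.

**Lemma 2 (Switching).** *Let $V_j$ be disjoint sets of nodes. For each $j$, a rule examines the pattern on $V_j$ and, using independent randomness, may propose a set $F_j\subseteq V_j$. Assume that*

$$\mu_j(F):=\mathbb P[j\text{ proposes }F]\le\mathbb P[S\cap V_j=F]\quad\text{for all }F.\tag{6}$$

*Let $S_j=(S\setminus V_j)\cup F_j$, and let $\lambda>0$ be the expected number of proposals.*

1. *Let $j^*$ be a uniformly chosen proposing index. For any $f$ with values in $[0,1]$, we have $\mathbb Ef(S_{j^*})\ge\mathbb Ef(S)-2/\sqrt\lambda$, where $f(S_{j^*})$ is read as $0$ if there is no proposal.*
2. *For any family $\mathcal F$ of survivor sets, some proposal has $S_j\notin\mathcal F$ with probability at least $\frac12\min\{\lambda,\frac12\}-\mathbb P[S\in\mathcal F]$.*

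*Proof.* Let $X_j$ indicate that $j$ proposes. Given $S$, draw independent bits $Z_j$, where $Z_j=1$ with probability $\mu_j(F)/\mathbb P[S\cap V_j=F]$ evaluated at $F=S\cap V_j$. Let $X=\sum_jX_j$ and $Z=\sum_jZ_j$. Since the $V_j$ are disjoint, each of $X$ and $Z$ is a sum of independent bits with total mean $\lambda$.

The set $S\setminus V_j$ is independent of the pattern on $V_j$. Hence, for every $f$,

$$\mathbb E\sum_jX_jf(S_j)=\sum_j\sum_F\mu_j(F)\,\mathbb Ef\big((S\setminus V_j)\cup F\big)=\mathbb E[Zf(S)].\tag{7}$$

For part 1, the left side of the claim is $\mathbb E[X^{-1}\sum_jX_jf(S_j);\,X>0]$. Replacing $X^{-1}$ by $\lambda^{-1}$ changes it by at most $\mathbb E|X/\lambda-1|\le\lambda^{-1/2}$. Apply (7), and then replace $Z/\lambda$ by $1$ at the same cost.

For part 2, if $\lambda>\frac12$, first discard proposals independently so that $\lambda=\frac12$. This preserves (6). By inclusion–exclusion, $\mathbb P[X\ge1]\ge\lambda-\lambda^2/2$. Since $Z\le1+\binom Z2$, identity (7) bounds the expected number of proposals with $S_j\in\mathcal F$ by $\mathbb P[S\in\mathcal F]+\lambda^2/2$. Subtract, and use $\lambda-\lambda^2\ge\lambda/2$. ∎

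We now prove the theorem. For a user $i$, let $V_i=\{i\}\cup I_i\cup O_i$, $R=I_i\cap S$ and $U=O_i\cap T$. If $i\in S\setminus T$ and $R\subseteq T$, propose $\{i\}\cup R\cup U$ with probability

$$\min\Big\{1,\frac{P_0(U)}{\tau^{|R|}P_1(U)}\Big\}.$$

For given sets $R$ and $U$, this proposal occurs with probability

$$(1-p)(1-\tau)\,\mathbb P[I_i\cap S=R]\,\min\{P_0(U),\tau^{|R|}P_1(U)\}.$$

So (6) holds, and $i$ proposes with probability $(1-p)(1-\tau)\omega(a_i,c_i)$. Whenever it proposes, Lemma 1 applies with $H=\{i\}$ and $S'=S_i$.

To make the sets $V_i$ disjoint, rank the users at random. Keep each user who outranks all other users within undirected distance two. There are at most $(a_i+c_i)\Delta$ such users, so $i$ is kept with probability at least $1/(1+(a_i+c_i)\Delta)$. Some ranking therefore gives disjoint sets with $\lambda\ge\Lambda$. Fix that ranking.

The coalition knows the pattern, so it can run these rules after the execution. Part 1 of the theorem follows from Lemma 1 and part 1 of Lemma 2, with $f=1-e$.

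For part 2, take $\mathcal F=\{S:e(S)>0\}$, which has probability at most $P_{\rm fail}$. A proposal outside $\mathcal F$ makes the pattern not good, unless there are fewer than two honest surviving users. That exception has probability at most $Ne^{-A(N-1)}$. Hence

$$P_{\rm fail}+Ne^{-A(N-1)}\ge\tfrac12\min\{\Lambda,\tfrac12\}-P_{\rm fail},\tag{8}$$

which gives the claim. ∎

### C. Proof of Theorem 3

Write $\ell=\ln(N/\delta)=\Theta(\log N)$, and let $E$ be the number of links. Fix a small $\epsilon>0$, which tends to zero at the end. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p,\tau,\epsilon$.

The quantity $\omega(0,c)$ is the least sum of the two error probabilities in a test of $P_0$ against $P_1$. Chernoff's theorem [19, Sec. 11.9] states that

$$\omega(0,c)\le e^{-cC},\qquad\omega(0,c)=e^{-cC+o(c)}.\tag{9}$$

Moreover, $\mathbb E\tau^m=e^{-aA}$ and $\min\{u,\tau^mv\}\ge\tau^m\min\{u,v\}$. Therefore

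$$\omega(a,0)=e^{-aA},\qquad\omega(a,c)\ge e^{-aA}\omega(0,c).\tag{10}$$

**(One pass, converse)** By Theorem 2, $\Lambda\le5\delta$ for large $N$. By (9) and (10), uniformly in $a$ and $c$,

$$\frac{\omega(a,c)}{1+(a+c)\Delta}=\Omega\big(\Delta^{-1}e^{-a(A+\epsilon)-c(C+\epsilon)}\big).$$

Both $\sum_ia_i$ and $\sum_ic_i$ are at most $E$. Jensen's inequality gives

$$5\delta\ge\Lambda=\Omega\Big(\frac N\Delta\,e^{-(A+C+2\epsilon)E/N}\Big).$$

Hence $E\ge N(\ell-\ln\Delta-O(1))/(A+C+2\epsilon)$, and $\ln\Delta=o(\ell)$.

**(One pass, achievability)** Let $a=\lceil(1+\epsilon)\ell/A\rceil$ and $c=\lceil(1+\epsilon)\ell/C\rceil$. Choose a constant $K$ with $a,c\le K\ln N$ and $N^{-K}\le\delta/2$, and take $\eta=\epsilon/2$.

Set aside the backbone users of Theorem 1, whose number does not depend on $G$. Divide the other users into cells of $a$ senders and $c$ receivers, completing the last cell with helpers whose input is zero. In each cell, link every sender to every receiver.

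By (9) and (10), $W(G)\le Ne^{-(1+\epsilon)\ell}\le\delta N^{-\epsilon}$. Theorem 1 then gives $P_{\rm fail}\le\delta$ and

$$E\le N\frac{ac}{a+c}+\eta N\ln N\le\Big(\frac{1+\epsilon}{A+C}+\frac\epsilon2+o(1)\Big)N\ell.$$

The degree, stage and communication bounds also follow from Theorem 1.

**(Interactive, converse)** Let the dropped nodes be silent from the start, and let $V_i$ be the closed neighborhood of user $i$. Propose $S\cap V_i$ when $i$ is an honest survivor and none of its neighbors is. This rule satisfies (6) and proposes with probability $(1-p)(1-\tau)e^{-A\deg i}$. Lemma 1 applies with $H=\{i\}$ and $S'=S$.

The proof of (8) now applies with $e^{-A\deg i}$ in place of $\omega(a_i,c_i)$. Since $\sum_i\deg i\le2E$, the same use of Jensen's inequality gives $E\ge N(\ell-\ln\Delta-O(1))/(2A+2\epsilon)$.

**(Interactive, achievability)** Keep the same backbone and the same $a$. Divide the ordinary users into cliques of size $a$, completing the last with helpers. Members of a clique receive distinct teams.

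In its first turn, user $u$ draws one pad for each member of its clique, including itself. It distributes them and uploads the record of these pads under its key. In its second turn, user $i$ sends the server $y_i$ from (1), formed with all pads it holds.

Equations (2) and (3) remain valid. Every survivor is open, and the terms involving records and keys run over the users who completed their first turn. The privacy proof of Appendix A applies for all stopping points if (E1) holds and each clique contains $k$ unexposed members of $S$.

A member fails to be an unexposed survivor with probability $p+(1-p)\tau'\le(\tau'/\tau)e^{-A}$, independently within its clique. Since $e^{-A}\ge\tau$, a union bound shows that a clique violates the condition with probability at most

$$\binom ak\big((\tau'/\tau)e^{-A}\big)^{a-k}\le\Gamma e^{-aA}.$$

So $P_{\rm fail}\le\delta$, and $E\le N(a-1)/2+\eta N\ln N$.

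**(Groups, converse)** By Theorem 2 the graph has links, so there are at least two groups and each has at most $\Delta$ members. Call a group *heavy* if its subtree contains more than $N-\sqrt N$ users. The heavy groups form a path from the root. All but the lowest lie outside the subtree of the lowest, so together they contain at most $\sqrt N+\Delta$ users.

Call a group $Q$ *small* if $|Q|\le(1-\epsilon)\ell/C$ and it has a non-heavy child that contains a user. Fix such a user $u_Q$, and let $H_Q$ be the set of nodes in the subtree of that child. Keep only the small groups whose depth has the more common parity. Their sets $V_Q=Q\cup\{u_Q\}$ are disjoint.

Let $U=T\cap Q$. If $u_Q\in S\setminus T$, propose $\{u_Q\}\cup U$ with probability $\min\{1,P_0(U)/P_1(U)\}$. This rule satisfies (6). By (9), it proposes with probability

$$(1-p)(1-\tau)\,\omega(0,|Q|)=\Omega\big(e^{-(1-\epsilon/2)\ell}\big)=\Omega\big(\delta N^{-1+\epsilon/2}\big).$$

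Every node of $H_Q$ precedes every node of $Q$, and the outside neighbors of $H_Q$ are exactly the members of $Q$. So Lemma 1 applies to $H_Q$ whenever $Q$ proposes.

Except with probability $Ne^{-A\sqrt N}=o(\delta)$, every $H_Q$ has an honest surviving user outside it. As in (8), the expected number of proposals is therefore at most $5\delta$. It follows that there are $O(N^{1-\epsilon/2})$ small groups.

The children of each small group contain at most $\Delta$ nodes in total. Thus all but $\sqrt N+\Delta+O(\Delta N^{1-\epsilon/2})=o(N)$ users have out-degree greater than $(1-\epsilon)\ell/C$, which gives the bound.

**(Groups, achievability)** Use a chain of groups of size $c=\lceil(1+\epsilon)\ell/C\rceil$. Complete the last group with helpers, and append one more group of helpers. Let $t=t(0,c)\ge1$. By (5) and (9), every group has at least $t$ survivors and at most $t-1$ colluders, except with probability $Ne^{-cC}\le\delta$.

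Each group holds a $(t,1)$-sharing of the sum of the earlier surviving inputs, starting from the zero polynomial. Each survivor sends the next group fresh $(t,1)$-sharings of its share and of its input. The recipients combine the former with Lagrange coefficients, as in [18], and add the latter. The final group sends its shares to the server, which recovers the aggregate.

The coalition sees at most $t-1$ shares of each honest sharing, and these are uniform and independent of everything earlier. The final polynomial contains the fresh input sharing of an honest survivor. As in Step 1 of Appendix A, it is uniform subject to the aggregate and the coalition's shares. So the pattern is good, and $E\le(N+c)c$. ∎

### D. Proof of Theorem 4

Let $H$ consist of all nodes up to and including the $\lfloor N/2\rfloor$-th user. Form $S'$ from $S\cap H$ by adding each member of $T\setminus H$ independently with probability $(1-p)/\tau\le1$.

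Then $S'$ has the same law as $S$, so $e(S')=0$ with probability at least $1-P_{\rm fail}$. Lemma 1 applies to $H$ and $S'$. Both $H$ and its complement contain an honest surviving user, except with probability $2e^{-A\lfloor N/2\rfloor}$. Therefore

$$P_{\rm fail}\ge1-P_{\rm fail}-2e^{-A\lfloor N/2\rfloor},$$

which is the claim. ∎
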